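# Distribution Control of Stochastic Oscillators Beyond Averaging: The Role of the Zeros of the Phase Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which phase distributions one common input can impose on a large population of identical noisy phase oscillators. The noise intensity is fixed, no averaging is used, and the input amplitude is unrestricted. Assuming that the sensitivities $Z$ to the input and $Z_w$ to the noise are smooth with simple zeros, and that $Z$ has at most two zeros, we characterize approximate controllability of the Fokker–Planck equation. It holds if and only if $Z$ has two zeros, $Z_w$ vanishes at both, and two explicit numbers computed from $Z$ are not both zero. This criterion does not depend on the noise intensity and imposes no condition on individual Fourier coefficients. When it holds, one feedforward input brings all initial densities close to a given target in any prescribed time. A periodic input then tracks any rotating target with arbitrary accuracy outside an arbitrarily small fraction of time. When it fails, an open dense set of targets has a positive error floor that no input can lower. The floor is also proved for every smooth $Z\not\equiv0$ when the noise is nondegenerate.

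## I. Introduction

Many interventions on oscillator populations, such as electrical stimulation of neurons, deliver one signal to all members. The object to be controlled is then the distribution of their phases. Without noise, feedback from this distribution can steer it toward a target [2], and its convergence has been tied to the Fourier coefficients of the phase sensitivity function [3]. Independent noise continually erodes the imposed shape. Designs that counteract it were proposed in [4], [5].

Ito, Kume, and Ishii [1] studied reachability in the noisy case. They pointed out that exact convergence to a rotating target is impossible apart from special cases. They then gave a Fourier condition for reachability in an *averaged* equation, bounded the averaging error, and proved convergence to a surrogate target.

These results bound the error of a particular design. They leave a basic question about the original equation open. At a fixed noise intensity, can a better input make the error arbitrarily small, or is there a floor that every controller must respect?

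*Contributions:* We show that both alternatives occur and give a criterion that separates them. All results concern the phase model with smooth coefficients and inputs of unrestricted amplitude.

1) Suppose that the input sensitivity $Z$ and the noise sensitivity $Z_w$ have simple zeros, that $Z$ has exactly two, and that $Z_w$ vanishes at both. Outside an explicit codimension-two class of $Z$, we prove approximate controllability in any time and at any noise intensity (Theorem 1). A periodic feedforward input tracks any smooth target, in any $C^k$ norm, outside an arbitrarily small fraction of time. For positive targets, this exceptional set of times cannot be removed (Proposition 1).

2) We prove a limit that holds for all inputs, whatever their amplitude, duration, or feedback origin (Theorem 2). It applies whenever the noise is nondegenerate. For sensitivities with simple zeros, it also applies whenever $Z$ has no zero, $Z_w$ misses one zero of $Z$, or $Z$ belongs to the exceptional class.

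3) Together, these results give a necessary and sufficient condition for approximate controllability when all zeros are simple and $Z$ has at most two (Theorem 3). The requirement on $Z$ holds for a class of planar oscillators that includes the FitzHugh–Nagumo model (Section V).

*Related work:* Controllability of finitely many deterministic oscillators was studied by Lie brackets in [6]. For Fokker–Planck equations, [7] and [8] use controls that depend on the state variable, and [9] proves local controllability to the ground state with a scalar input. The classical obstruction of Ball, Marsden, and Slemrod [10] concerns exact reachability and does not exclude a dense reachable set. We know of no earlier criterion for global approximate controllability of the equation considered here.

Our positive result uses the saturation method of geometric control [11], in a form close to that of Beauchard and Pozzoli for Schrödinger equations [12], [13]. In particular, accelerating the drift by conjugating it with dilations is an idea found in [12]. Our negative result uses the comparison with one Euler step due to Fournier and Printems [14]. The new ingredients are the noise-free motions obtained at the zeros of $Z$, and moving coordinates in which the Euler comparison is uniform over all inputs.

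*Organization:* Section II introduces the model and coordinates adapted to the input. Section III gives the positive results. Section IV gives the obstruction and the criterion. Section V contains examples, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* Let $\mathcal S^1=\mathbb R/2\pi\mathbb Z$, and let $\mathcal P$ be the set of probability densities on $\mathcal S^1$ with the $L^1$ topology. The 1-Wasserstein distance is $d_W$. We identify a function $V$ with the vector field $V\partial_\theta$ and write $e^{tV}$ for its flow. The push-forward of $\rho$ by a map $\Psi$ is $\Psi_*\rho$. The relation $A\lesssim B$ means $A\le CB$ for a constant that depends on the model but not on the input, the time, or the initial density. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

## II. Oscillator Model and the Reachability Problem

### A. Oscillator Model

As in [1], each oscillator follows the Itô equation
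$$
d\theta=(\omega+Z(\theta)u(t))\,dt+\sigma(\theta)\,dW,\qquad \sigma:=\sqrt{2D}\,Z_w, \tag{1}
$$
with its own Wiener process. Here $D>0$, and $Z,Z_w\in C^\infty(\mathcal S^1)$ are not identically zero. We take $\omega>0$, since the case $\omega<0$ follows by reflection. The population density solves
$$
\partial_t\rho=\mathcal L_{u(t)}\rho:=-\partial_\theta[(\omega+Zu(t))\rho]+D\,\partial_\theta^2[Z_w^2\rho]. \tag{2}
$$
We write $\rho(t)=P_t^u\rho_0$, and $P_t$ for the operator with zero input. The target is $\rho_f(t,\theta)=\rho_{f,0}(\theta-\omega t)$, which has period $T_0=2\pi/\omega$.

An *input* is any locally bounded measurable function of time. A population-level feedback law with locally bounded output produces such a function along each solution. Lower bounds valid for all inputs therefore cover these laws too.

**Assumption 1.** All zeros of $Z$ and of $Z_w$, if any, are simple. ♢

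We use three standard facts. The first two follow from the representation of (2) by a stochastic flow of diffeomorphisms [15].

- **(P1)** $P_t^u$ is a linear contraction on $L^1$. For a constant input and a smooth function $q(t,\theta)$, Duhamel's formula gives
$$
\|P_t^uq(0)-q(t)\|_1\le\int_0^t\|\partial_sq-\mathcal L_uq\|_1\,ds. \tag{3}
$$
- **(P2)** $P_t$ is bounded on each $C^k$, uniformly for $t\le1$. Hence $\|P_tq-q\|_{C^k}\le C_kt\|q\|_{C^{k+2}}$ for $t\le 1$.
- **(P3)** Under Assumption 1, $P_t$ has a smooth kernel $p_t(\cdot,\cdot)$ for every $t>0$. In particular, $P_t:L^1\to C^k$ is bounded.

Fact (P3) is Hörmander's theorem [16], [17]. Its hypothesis holds because, at a zero of $\sigma$, the bracket of the Stratonovich drift $\omega-\sigma\sigma'/2$ with $\sigma$ equals $\omega\sigma'\ne0$.

### B. Existing Results and Their Limitations

In [1, Theorem 1], the target is made stationary for the averaged equation by dividing the Fourier coefficients of $\partial_\theta\log\rho_{f,0}$ by those of $Z$. The resulting input can be too large for averaging to apply. Conversely, averaging discards nonlinear effects that can generate missing harmonics. Thus the Fourier condition settles neither direction of the question for (2).

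Two noise structures appear in [1]. The exponential convergence theorem there assumes $Z_w^2>0$, whereas the numerical example has $Z_w=Z$. We will see that they can give opposite answers.

### C. Coordinates Adapted to the Input

Suppose that Assumption 1 holds. Let $a$ be a zero of $Z$, put $\lambda_a=Z'(a)$, and let $\Omega_a$ be the open arc around $a$ that extends to the neighboring zeros. On $\Omega_a$, define
$$
h_a(\theta)=(\theta-a)\exp\int_a^\theta\Big(\frac{\lambda_a}{Z(\vartheta)}-\frac1{\vartheta-a}\Big)d\vartheta .
$$
The integrand is smooth, and
$$
Zh_a'=\lambda_ah_a,\qquad h_a(a)=0,\qquad h_a'(a)=1. \tag{4}
$$
Thus $h_a'>0$. Since $1/Z$ is not integrable at the endpoints, $h_a$ is a diffeomorphism onto $\mathbb R$.

In either of the coordinates $x=\pm h_a(\theta)$, the input acts by dilation:
$$
dx=(\lambda_aux+f(x))\,dt+G(x)\,dW,\qquad 
f=\lambda_ax\Big(\frac\omega Z+\frac{\sigma^2(\lambda_a-Z')}{2Z^2}\Big),\quad G=\frac{\lambda_ax\sigma}{Z}. \tag{5}
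$$
Both $f$ and $G$ are smooth at $x=0$. If $\sigma(a)=0$, then $f(0)=\pm\omega$ and $G(0)=0$.

When $Z$ has exactly two zeros $a,b$, define
$$
\kappa_1=Z'(a)+Z'(b),\qquad \kappa_2=\mathrm{p.v.}\int_{\mathcal S^1}\frac{d\theta}{Z(\theta)}. \tag{6}
$$
The slopes and the principal value are the classical invariants of a vector field on the circle [18]. The following lemma, proved in Appendix A, records what we need about them.

**Lemma 1.** Let $Z$ have exactly two zeros $a,b$, both simple. The fields $X_a=1/h_a'$ and $X_b=1/h_b'$, extended by zero, are $C^1$ on $\mathcal S^1$. In the coordinate $x=h_a$, we have $X_a=\partial_x$ and $X_b=Y(x)\partial_x$, where
$$
Y(x)=c_\pm|x|^{1+p}\quad(\pm x\ge0),\qquad p=-\frac{\lambda_b}{\lambda_a}>0,\qquad c_\pm>0,\qquad \frac{c_+}{c_-}=e^{\lambda_b\kappa_2}. \tag{7}
$$
If $\kappa_1=\kappa_2=0$, there is a smooth angular coordinate $\varphi$ on $\mathcal S^1$ in which $Z\partial_\theta=\lambda_a\sin\varphi\,\partial_\varphi$. ♢

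## III. Feedforward Control Design and Approximate Controllability

### A. Steering and Periodic Tracking

Our first main result holds at every noise intensity.

**Theorem 1.** Suppose that Assumption 1 holds, that $Z$ has exactly two zeros $a,b$, and that
$$
Z_w(a)=Z_w(b)=0,\qquad(\kappa_1,\kappa_2)\ne(0,0). \tag{8}
$$
Let $\rho_{f,0}\in\mathcal P$ be smooth, let $k\ge0$ be an integer, and let $\varepsilon\in(0,1)$.

1) For every $T>0$, there is a piecewise constant input with zero mean on $[0,T]$ such that
$$
\|P_T^u\rho_0-\rho_{f,0}\|_{C^k}\le\varepsilon\qquad\text{for all }\rho_0\in\mathcal P .
$$

2) There are a $T_0$-periodic, piecewise constant input with zero mean and a $T_0$-periodic set $\mathcal E$, occupying a fraction $\varepsilon$ of each period, such that
$$
\|P_t^u\rho_0-\rho_f(t)\|_{C^k}\le\varepsilon\qquad\text{for all }\rho_0\in\mathcal P,\ t\in[0,\infty)\setminus\mathcal E .
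$$
Under this input, the $L^1$ distance between any two solutions is multiplied by at most $\varepsilon$ in each period. ♢

For a positive target, the case $k=1$ also controls the Kullback–Leibler divergence and the relative Fisher information used in [1]. No measurement of the population is needed. The next subsection describes the construction, and Appendix C completes the proof.

### B. Noise-Free Motions Generated at the Zeros

A strong pulse compresses almost all oscillators into a neighborhood of $a$ of width $\delta$. During a waiting time of order $\delta$, the natural rotation moves them by a distance of order $\delta$. If $\sigma(a)=0$, the noise moves them only by order $\delta^{3/2}$. A reverse pulse then magnifies the displacements by $1/\delta$. The outcome is a translation of order one in the coordinate $h_a$, with vanishing noise and in vanishing time.

To make this precise, write $\rho\rightsquigarrow\tilde\rho$ if, for every $\delta>0$, some piecewise constant input and some $t\in(0,\delta)$ satisfy $\|P_t^u\rho-\tilde\rho\|_1<\delta$. By (P1), this relation is transitive and is closed in $\mathcal P\times\mathcal P$.

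**Definition 1.** Let $\Omega$ be $\mathcal S^1$ or an open arc. A $C^1$ vector field $V$ on $\Omega$ is *fast* if $\rho\rightsquigarrow(e^{tV})_*\rho$ whenever $t\ge0$, $\rho\in\mathcal P$ has compact support in $\Omega$, and the flow from this support exists in $\Omega$ up to time $t$. ♢

The next three lemmas are proved in Appendix B.

**Lemma 2.** Fast fields form a convex cone that is closed under $C^1$ convergence on compact sets. If $V_1,V_2$ are smooth and $\pm V_1,\pm V_2$ are fast, then $\pm[V_1,V_2]$ are fast. ♢

**Lemma 3.** Under the assumptions of Theorem 1, the fields $\pm Z$, $\pm X_a$, and $\pm X_b$ are fast on $\mathcal S^1$. ♢

**Lemma 4.** Under the assumptions of Theorem 1, every smooth field on $\Omega_a$ is fast, and $\rho\rightsquigarrow\tilde\rho$ for all $\rho,\tilde\rho\in\mathcal P$. ♢

The second condition in (8) enters only in Lemma 4. By (7), it fails exactly when $Y$ is a multiple of $x^2$. In that case, the three fields of Lemma 3 generate only Möbius transformations.

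### C. Necessity of the Exceptional Times

The set $\mathcal E$ is unavoidable. The proof of the following result is in Appendix D.

**Proposition 1.** Under the assumptions of Theorem 1, every smooth positive target satisfies
$$
\inf_{u,\rho_0}\ \sup_{0\le t\le T_0}d_W\big(P_t^u\rho_0,\rho_f(t)\big)>0 .
$$
♢

**Remark 1.** Our construction uses large pulses, and we do not estimate their size. Theorem 1 is a statement about (1). Applying it to a physical oscillator requires the phase reduction to remain accurate for those pulses. The lower bounds of the next section, on the other hand, remain valid under any additional input constraint. ♢

## IV. Input-Independent Limits and the Controllability Criterion

### A. An Error Floor for All Inputs

Our second main result shows that, in the cases listed below, no input can create fine structure everywhere at once.

**Theorem 2.** Suppose that one of the following holds.

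- (i) $Z_w$ has no zero.
- (ii) Assumption 1 holds, and either $Z$ has no zero or $Z_w\neq0$ at some zero of $Z$.
- (iii) Assumption 1 holds, $Z$ has exactly two zeros, and $\kappa_1=\kappa_2=0$.

Then there are a constant $K$ and smooth nonnegative functions $\chi_1,\dots,\chi_L$, none identically zero, such that
$$
\min_{1\le j\le L}\Big|\int_{\mathcal S^1}\chi_j(\theta)e^{\mathrm iN\theta}\,(P_T^u\rho_0)(\theta)\,d\theta\Big|\le KN^{-1/2} \tag{9}
$$
for all inputs $u$, all $\rho_0\in\mathcal P$, all $T\ge1$, and all integers $N\ge1$.

Consequently, there is an open dense set $\mathcal O\subset\mathcal P$ such that every target $\rho_{f,0}\in\mathcal O$ satisfies
$$
\inf_{u,\ \rho_0,\ t\ge1}d_W\big(P_t^u\rho_0,\rho_f(t)\big)>0. \tag{10}
$$
If $w\in\mathcal P$ has a nonzero first Fourier coefficient, then the $N$-cluster target $w(N\theta)$ belongs to $\mathcal O$ for all large $N$. ♢

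Cases (i) and (ii) place no bound on the number of zeros of $Z$. Since $d_W\lesssim\|\cdot\|_1$, the floor (10) also holds in $L^1$, in $L^2$, and, by Pinsker's inequality, in Kullback–Leibler divergence.

The difficulty is that ordinary smoothing estimates deteriorate as $u$ grows. We avoid this by observing the oscillators through a moving window that absorbs the input.

**Definition 2.** Equation (1) *admits uniform windows* if there are a compact interval $I$, a map $g_*:I\to\mathcal S^1$, and a constant $C$ such that the following holds for every $u$ and $T$.

- There are deterministic smooth immersions $g_t:I\to\mathcal S^1$, $0\le t\le T$, injective on the interior of $I$, with $g_T=g_*$. These maps and their spatial derivatives are Lipschitz in $t$.
- While $\theta(t)\in g_t(\operatorname{int}I)$, the coordinate $\xi(t)=g_t^{-1}(\theta(t))$ satisfies $d\xi=B(t,\xi)\,dt+\Sigma(t,\xi)\,dW$. For almost every $t$, its coefficients obey
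$$
1+\max_I|B|+\max_I|\partial_\xi\Sigma|^2\le C\,m(t),\qquad m(t):=\max_I\Sigma(t,\cdot)^2. \tag{11}
$$
♢

The coefficients may be arbitrarily large. Condition (11) says that they are bounded when time is measured by the accumulated noise $\int m\,dt$.

**Lemma 5.** If (1) admits uniform windows, then the conclusions of Theorem 2 hold. ♢

**Lemma 6.** In each of the cases (i)–(iii), equation (1) admits uniform windows. ♢

These lemmas, proved in Appendices E and F, establish Theorem 2.

### B. A Necessary and Sufficient Condition

**Theorem 3.** Suppose that Assumption 1 holds and that $Z$ has at most two zeros. For every $D>0$, the following statements are equivalent.

1) For every $\rho_0\in\mathcal P$, the set of densities $P_T^u\rho_0$, over all inputs and all $T>0$, is dense in $\mathcal P$ with respect to $d_W$.

2) For every $T>0$ and $\rho_{f,0}\in\mathcal P$,
$$\inf_u\ \sup_{\rho_0\in\mathcal P}\|P_T^u\rho_0-\rho_{f,0}\|_1=0 .$$

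3) For all $\rho_0,\rho_{f,0}\in\mathcal P$,
$$\inf_u\ \limsup_{T\to\infty}\frac1T\int_0^T\|P_t^u\rho_0-\rho_f(t)\|_1\,dt=0 .$$

4) $Z$ has two zeros and (8) holds.

When they hold, the infimum in 3) can be restricted to $T_0$-periodic feedforward inputs. ♢

*Proof.* Smooth densities are dense in $\mathcal P$, and the $L^1$ distance between densities is at most $2$. Hence Theorem 1 shows that 4) implies 2) and 3), the latter with periodic inputs. Clearly 2) implies 1).

A function on $\mathcal S^1$ with simple zeros has an even number of them. If 4) fails, case (ii) or (iii) of Theorem 2 therefore applies. Choose $\rho_{f,0}\in\mathcal O$. Then (10) contradicts 3). If $\rho_0\in P_1\mathcal P$, every density reachable from $\rho_0$ satisfies (9). By the construction of $\mathcal O$ in Appendix E, all such densities stay a fixed $d_W$ distance from $\rho_{f,0}$. This contradicts 1). ∎

**Remark 2.** The equivalence of 1) and 4) persists under Winfree-type coupling, which adds $Z(\theta)\int c(\vartheta)\rho(t,\vartheta)\,d\vartheta$ to the drift for a smooth function $c$. For a given $\rho_0$, this term can be absorbed into $u$, so the reachable set is unchanged. ♢

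## V. Examples

### A. Explicit Sensitivity Functions

In the following table, $Z_w=Z$ and the zeros are $0$ and $\pi$.

| $Z(\theta)$ | $\kappa_1$ | $\kappa_2$ | Approximately controllable |
|---|---|---|---|
| $\sin\theta+\gamma\sin2\theta$, $0<\gamma<1/2$ | $4\gamma$ | $0$ | yes |
| $\sin\theta+\gamma\sin3\theta$, $0\le\gamma<1/3$ | $0$ | $0$ | no |
| $\sin\theta/(1+\gamma\sin\theta)$, $0<\gamma<1$ | $0$ | $2\pi\gamma$ | yes |
| $\sin\theta/(2-\cos\theta)$ | $2/3$ | $0$ | yes |

The first function has no third harmonic, so the three-cluster target of [1] is not reachable under averaging. By Theorem 1, it can nevertheless be tracked with arbitrarily small mean error at any $D$.

The last function equals $2\sum_{n\ge1}(2-\sqrt3)^n\sin n\theta$. Every target proportional to $e^{\cos N\theta}$ is thus exactly reachable under averaging. Now add independent phase noise, replacing $Z_w$ by $(Z^2+\nu^2)^{1/2}$ with any $\nu>0$. By Theorem 2, these targets have a positive error floor for all large $N$.

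The Fourier condition is therefore neither necessary nor sufficient for approximate reachability in (2).

### B. Planar Oscillators

Consider a smooth system $\dot y_1=F_1(y)+u$, $\dot y_2=F_2(y)$ with a hyperbolic stable limit cycle on which $\partial_1F_2\ne0$. The FitzHugh–Nagumo model has this form in its oscillatory regime. We claim that $Z$ has exactly two zeros, both simple.

The phase gradient $q=(Z,q_2)$ satisfies $\dot q=-(\partial F/\partial y)^\top q$ and $q\cdot F=\omega$ along the cycle. Hence it has the same winding number as the tangent vector, namely $\pm1$. At a zero of $Z$, we have $\dot Z=-q_2\,\partial_1F_2\neq0$, and the angular velocity of $q$ equals $\partial_1F_2$. All crossings of the vertical axis are therefore transversal and in the same rotational direction, so there are exactly two.

With $Z_w=Z$, the phase model of such an oscillator is thus approximately controllable if and only if $(\kappa_1,\kappa_2)\ne(0,0)$. We have not evaluated these two numbers for the parameter values used in [1].

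## VI. Conclusion

For sensitivities with simple zeros, of which $Z$ has at most two, we determined when one common input of unrestricted amplitude can shape a noisy population with arbitrary accuracy. The noise must vanish at two zeros of $Z$, and the invariants (6) must not both vanish. In that case, periodic feedforward control suffices to make the mean tracking error arbitrarily small. Otherwise, generic targets have an error floor that feedback cannot remove.

Two questions remain open. The first is the amplitude needed for a given accuracy. The second is sufficiency when $Z$ has four or more simple zeros. Theorem 2 shows that, under Assumption 1, $Z_w$ must vanish at all of them. Further obstructions can then occur, such as a rotational symmetry shared by $Z$ and $Z_w$.

## Appendix A: Proof of Lemma 1

By (4), $X_a=Z/(\lambda_ah_a)$ and $X_a'=(Z'-\lambda_a)/(\lambda_ah_a)$. Both tend to zero at $b$, where $|h_a|\to\infty$. Thus $X_a$ is $C^1$ on $\mathcal S^1$, and the same holds for $X_b$.

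Both $\lambda_a^{-1}\log|h_a|$ and $\lambda_b^{-1}\log|h_b|$ are primitives of $1/Z$. On the arc $\{\pm h_a>0\}$, the first minus the second is therefore a constant $\gamma_\pm$. Delete the $\delta$-neighborhoods of $a$ and $b$. The integral of $1/Z$ over what remains of this arc is
$$
\pm\big[(\lambda_b^{-1}-\lambda_a^{-1})\log\delta+\gamma_\pm\big]+o(1).
$$
Hence $\kappa_2=\gamma_+-\gamma_-$. Moreover, $|h_b|=e^{-\lambda_b\gamma_\pm}|x|^{-p}$, and $h_a,h_b$ have opposite signs. It follows that
$$
Y=\frac{h_a'}{h_b'}=\frac{\lambda_ah_a}{\lambda_bh_b}=p^{-1}e^{\lambda_b\gamma_\pm}|x|^{1+p},
$$
which is (7).

If $\kappa_1=\kappa_2=0$, then $h_ah_b=-c$ on both arcs for a single constant $c>0$. Thus
$$\varphi=2\arctan h_a=\pi+2\arctan(h_b/c)\pmod{2\pi}$$
is a smooth coordinate on the whole circle. By (4), $Z\varphi'=\lambda_a\sin\varphi$. ∎

## Appendix B: Proofs of Lemmas 2–4

*Proof of Lemma 2.* If embeddings $\Psi_n$ converge in $C^1$ to an embedding $\Psi$ near $\operatorname{supp}\rho$, then $(\Psi_n)_*\rho\to\Psi_*\rho$ in $L^1$. This follows by change of variables for continuous $\rho$, and by density in general. It therefore suffices to verify $C^1$ convergence in the three limits
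$$
e^{tV_n}\to e^{tV},\qquad (e^{tV_1/n}e^{tV_2/n})^n\to e^{t(V_1+V_2)},\qquad (e^{-sV_2}e^{-sV_1}e^{sV_2}e^{sV_1})^n\to e^{t[V_1,V_2]},
$$
where $V_n\to V$ in $C^1$ on compact sets and $s=\sqrt{t/n}$.

Uniform convergence is classical, and for large $n$ all intermediate points remain in a compact subset of $\Omega$. In the first two limits, the logarithm of the derivative of the approximating map is the integral of the active field's derivative along the approximating trajectory. These integrals converge uniformly, by uniform continuity.

For the third limit, apply the commutator formula to the smooth lifts $V_i\partial_\theta+V_i'\partial_l$ on $\Omega\times\mathbb R$. Lifting preserves brackets, and the additional coordinate $l$ records the logarithm of the derivative of the flow. ∎

*Proof of Lemma 3.* Let $\rho$ be smooth. Apply the input $u=\pm n$ for a time $t/n$, and use (3) with $q(s)=(e^{\pm nsZ})_*\rho$. The residual is $-\mathcal L_0q$, so the error is $O(1/n)$. By density, these pulse operators converge strongly to $(e^{\pm tZ})_*$. Thus $\pm Z$ are fast. In the coordinate $x=h_a$, their flows give all dilations $x\mapsto cx$ with $c>0$.

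Next, fix $t>0$ and a density $q\in C_c^\infty(\mathbb R)$ in this coordinate. Put
$$
q_\delta(s,x)=\delta^{-1}q\big((x-\omega s)/\delta\big),\qquad0\le s\le\delta t/\omega .
$$
By (5), its residual in the equation with zero input is
$$
\partial_x[(f-\omega)q_\delta]-\tfrac12\partial_x^2[G^2q_\delta].
$$
On the support of $q_\delta$ we have $x=O(\delta)$. Since $\sigma(a)=0$, it follows there that
$$f-\omega=O(\delta),\qquad G^2=O(\delta^2),\qquad (G^2)'=O(\delta).$$
Also $\|\partial_x^jq_\delta\|_1=O(\delta^{-j})$. The residual is therefore $O(1)$ in $L^1$, and (3) gives a total error $O(\delta)$.

Now dilate by $\delta$, wait for a time $\delta t/\omega$, and dilate by $1/\delta$. This takes $q$ to within $O(\delta)$ of $q(\cdot-t)$. Hence $q\rightsquigarrow(e^{tX_a})_*q$. Such $q$ are dense in $\mathcal P$, so $X_a$ is fast on $\mathcal S^1$. The same argument applies to $X_b$.

Finally, $X=X_a+X_b$ is fast by Lemma 2. It is a strictly positive $C^1$ field on the circle, so its flow is periodic. Therefore $-X$ is fast, and so are $-X_a=-X+X_b$ and $-X_b=-X+X_a$. ∎

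*Proof of Lemma 4.* Identify $\Omega_a$ with $\mathbb R$ through $h_a$. Let $\mathcal V$ be the set of $V\in C^1(\mathbb R)$ for which both $\pm V\partial_x$ are fast. By Lemmas 2 and 3, $\mathcal V$ is a closed linear space containing $1$, $x$, and $Y$. Conjugating flows by translations and dilations shows that $V\in\mathcal V$ implies $V(x_0+\delta\,\cdot)\in\mathcal V$ for all $x_0\in\mathbb R$ and $\delta>0$.

By (7) and (8), $Y$ is not a polynomial of degree at most two. Hence some convolution $V=Y*\phi$ with $\phi\in C_c^\infty(\mathbb R)$ has $V'''\not\equiv0$. This $V$ is a $C^1_{\rm loc}$ limit of linear combinations of translates of $Y$, so it lies in $\mathcal V$.

Choose $x_0$ with $V''(x_0)\ne0$ and $V'''(x_0)\neq0$. Letting $\delta\to0$ in
$$
\delta^{-2}\big[V(x_0+\delta x)-V(x_0)-\delta V'(x_0)x\big]
$$
gives $x^2\in\mathcal V$. Subtracting the quadratic term as well and dividing by $\delta^3$ instead gives $x^3\in\mathcal V$. Since $[x^2\partial_x,x^n\partial_x]=(n-2)x^{n+1}\partial_x$, all polynomials belong to $\mathcal V$. By the Weierstrass theorem, $\mathcal V=C^1(\mathbb R)$.

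For the last claim, density allows us to assume that $\rho$ and $\tilde\rho$ are smooth and positive on compact intervals $J$ and $\tilde J$, and vanish elsewhere. After translating $\rho$, we may assume that $J$ lies strictly to the left of $\tilde J$. Choose a smooth function $\mu>0$ that equals $\rho$ on $J$, equals $\tilde\rho$ on $\tilde J$, and equals $1$ for large $|x|$.

In the coordinate $\int_0^x\mu$, both densities are uniform on unit intervals, and $\mu^{-1}\partial_x$ generates translation. The flow of this fast field therefore carries $\rho$ to $\tilde\rho$. ∎

## Appendix C: Proof of Theorem 1

*Statement 1).* Put $\tau=T/5$. By (P2) and (P3), we can choose first $t_1\in(0,\tau)$ and then $\delta>0$ so that
$$
\|P_{t_1}\rho_{f,0}-\rho_{f,0}\|_{C^k}+2\delta\|P_{t_1}\|_{L^1\to C^k}\le\varepsilon. \tag{12}
$$

We first erase the initial condition. By (P3), the set $\mathcal K=P_\tau\mathcal P$ is relatively compact in $L^1$. Let $\Lambda_c$ be the push-forward by $x\mapsto cx$ in the coordinate $h_a$. As $c\to0$, every point other than $b$ is carried toward $a$. Hence, for every $\rho\in\mathcal P$,
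$$
P_\tau\Lambda_c\rho\to\rho_*:=p_\tau(a,\cdot)\quad\text{in }L^1 .
$$
For fixed $c$, the pulses in the proof of Lemma 3 converge strongly to $\Lambda_c$. All these operators are contractions, so both limits are uniform on $\mathcal K$. Thus one input of duration less than $3\tau$, consisting of a wait, a pulse, and a wait, brings every $\rho_0$ within $\delta$ of $\rho_*$ in $L^1$.

By Lemma 4 and (P1), a further input of duration less than $\tau$ brings all these densities within $2\delta$ of $\rho_{f,0}$. Then apply zero input for a time $t_1$. By (12), the $C^k$ error is at most $\varepsilon$.

The total duration is less than $T$. Since the construction works for every initial density, we may prefix a constant input that fills the remaining time and makes the mean zero.

*Statement 2).* Let $\Delta=T_0/n\le1$. For $j=0,\dots,n-1$, use statement 1) on $[j\Delta,(j+\varepsilon)\Delta)$, with target $\rho_f((j+\varepsilon)\Delta)$ and $C^k$ tolerance $\delta$. Use zero input at all other times, and extend periodically. Let $\mathcal E$ be the union of the control intervals.

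By (P2) and the smoothness of $\rho_f$, the $C^k$ error on each interval $[(j+\varepsilon)\Delta,(j+1)\Delta]$ is at most $C'(\delta+\Delta)$. Here $C'$ depends only on the model, the target, and $k$. Choose $n$ and $\delta$ so that this bound is at most $\varepsilon/(2\pi)$.

Any two elements of $P_{T_0}^u\mathcal P$ are then within $2\varepsilon$ in $L^1$. A difference of densities can be written as $\rho-\tilde\rho=\frac12\|\rho-\tilde\rho\|_1(\rho_+-\rho_-)$ with $\rho_\pm\in\mathcal P$. The contraction claim follows. ∎

## Appendix D: Proof of Proposition 1

Suppose that solutions $\rho_n$ with inputs $u_n$ have errors at most $\varepsilon_n\to0$ on $[0,T_0]$. Put $U_n(t)=\int_0^tu_n$. For smooth $\chi$, write $\chi^v=\chi\circ e^{-vZ}$, and let $\langle\cdot,\cdot\rangle$ denote the integral of a product. The input cancels in Itô's formula, which gives
$$
\langle\chi^{U_n(t)-U_n(s)},\rho_n(t)\rangle-\langle\chi,\rho_n(s)\rangle=\int_s^t\big\langle(\omega\partial_\theta+DZ_w^2\partial_\theta^2)\chi^{U_n(r)-U_n(s)},\rho_n(r)\big\rangle\,dr. \tag{13}
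$$

Since $Z$ changes sign, we can choose $\chi$ with $Z\chi'\ge0$ and $Z\chi'\not\equiv0$. Then $\partial_v\langle\chi^v,\rho_f(t)\rangle$ is negative and bounded away from zero for $|v|\le1$ and $t\in[0,T_0]$. As long as $|U_n(\cdot)-U_n(s)|\le1$ on $[s,t]$, equation (13) therefore yields
$$
|U_n(t)-U_n(s)|\le C'(t-s+\varepsilon_n),
$$
with $C'$ independent of $n$. By continuity, this bound holds for all large $n$ whenever $t-s\le1/(2C')$. Hence a subsequence of $U_n$ converges uniformly to a Lipschitz function $U$.

Pass to the limit in (13), now for arbitrary smooth $\chi$. Differentiating at $t=s$, where $v=\dot U(s)$ exists, gives $\partial_t\rho_f=\mathcal L_v\rho_f$ at time $s$. That is,
$$v\,\partial_\theta(Z\rho_f)=D\,\partial_\theta^2(Z_w^2\rho_f).$$
At both $a$ and $b$, this reads $vZ'=2D(Z_w')^2>0$. This is impossible because $Z'(a)Z'(b)<0$. ∎

## Appendix E: Proof of Lemma 5

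*Step 1: Choice of a subinterval.* A fixed smooth change of coordinate $\psi$ replaces $\Sigma$ by $\psi'\Sigma$ and $B$ by $\psi'B+\psi''\Sigma^2/2$. It therefore preserves (11), with a new constant. Taking a lift of $g_*$ for $\psi$, we may assume that $g_T(\xi)=\xi$ modulo $2\pi$.

Divide $I$ into intervals $I_1,\dots,I_L$ of equal length $5d\le1/(2\sqrt C)$. Let $I_j'$ be the closed middle three fifths of $I_j$. Let $\chi_j$ be a nonzero, nonnegative smooth function supported in the middle fifth. These choices do not depend on $u$ or $T$.

By (11), $|\Sigma(t,\cdot)|\ge\sqrt{m(t)}/2$ on any $I_j$ that contains a maximum point of $|\Sigma(t,\cdot)|$. Thus
$$\sum_j\min_{I_j}\Sigma(t,\cdot)^2\ge m(t)/4 .$$
Let $\tau=N^{-3/2}$. By enlarging $K$, we may assume $\tau\le\min(1,1/C)$. Since $m\ge1/C$ and $T\ge1$, there is $t_0\in[0,T)$ with $\int_{t_0}^Tm\,dt=\tau$. For some $j$, we then have
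$$
v(\xi):=\int_{t_0}^T\Sigma(t,\xi)^2dt\ge\frac{\tau}{4L}\qquad\text{for all }\xi\in I_j. \tag{14}
$$
Fix this $j$. The implicit constants below are also independent of $N$.

*Step 2: Localization.* Let $\eta$ be the first time $t\ge t_0$ at which $\theta(t)\in g_t(I_j')$. Let $\eta'$ be the first subsequent exit time from $g_t(\operatorname{int}I_j)$. Cap both times at $T$. Put
$$M=\sup_{\eta\le t\le\eta'}|\xi(t)-\xi(\eta)|$$
if $\eta<T$, and $M=0$ otherwise. By (11) and Doob's inequality,
$$
\mathbb E M^2\lesssim\tau,\qquad\mathbb P(M\ge d)\lesssim\tau. \tag{15}
$$
If $\eta>t_0$, the path can enter $g_t(I_j')$ only through an endpoint. In that case $\chi_j(\theta(T))\ne0$ forces $M\ge d$. These paths contribute $O(\tau)$ to $\mathbb E[\chi_j(\theta(T))e^{\mathrm iN\theta(T)}]$.

*Step 3: Comparison with a Gaussian variable.* For the remaining paths, condition on $\xi(t_0)=\xi_0\in I_j'$. The bounds (15) also hold under this conditioning. Following [14], define
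$$
\tilde\xi=\xi_0+\int_{t_0}^T\Sigma(t,\xi_0)\,dW .
$$
This variable is Gaussian with variance $v(\xi_0)$. On $\{M<d\}$ we have $\eta'=T$, $\theta(T)=\xi(T)$, and
$$
\xi(T)-\tilde\xi=\int_{t_0}^{\eta'}B(t,\xi(t))\,dt+\int_{t_0}^{\eta'}\big[\Sigma(t,\xi(t))-\Sigma(t,\xi_0)\big]dW .
$$
The first integral is at most $C\tau$ in absolute value. The second has second moment at most $C\tau\,\mathbb EM^2\lesssim\tau^2$.

Replace $\chi_j(\theta(T))$ by $\chi_j(\xi_0)$ and $e^{\mathrm iN\theta(T)}$ by $e^{\mathrm iN\tilde\xi}$. Using (14) and (15), averaging over $\xi_0$, and adding the contribution from Step 2, we obtain
$$
\big|\mathbb E[\chi_j(\theta(T))e^{\mathrm iN\theta(T)}]\big|\lesssim e^{-N^2\tau/(8L)}+\sqrt\tau+N\tau\lesssim N^{-1/2}.
$$
This is (9).

*Step 4: The error floor.* Let $\mathcal O$ consist of those $q\in\mathcal P$ for which some $N$ satisfies
$$
\min_{s\in\mathcal S^1}\ \min_j\Big|\int\chi_j(\theta)e^{\mathrm iN\theta}q(\theta-s)\,d\theta\Big|>KN^{-1/2}.
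$$
This set is open. The test functions are Lipschitz, so all rotations of a given $q\in\mathcal O$ stay a fixed $d_W$ distance from every density satisfying (9). This proves (10).

Let $w\in\mathcal P$ have $\hat w:=\frac1{2\pi}\int we^{\mathrm i\theta}d\theta\ne0$. Integration by parts gives
$$
\int\chi_je^{\mathrm iN\theta}w(N(\theta-s))\,d\theta=e^{\mathrm iNs}\,\hat w\int\chi_j\,d\theta+O(1/N),
$$
uniformly in $s$. For a fixed $q\in\mathcal P$, the corresponding integrals tend to zero by the Riemann–Lebesgue lemma. This convergence is uniform in $s$ because the rotations of $q$ form a compact subset of $L^1$.

Hence, for every $\delta\in(0,1]$, the density $(1-\delta)q+\delta w(N\cdot)$ lies in $\mathcal O$ for all large $N$. Small $\delta$ proves that $\mathcal O$ is dense, and $\delta=1$ proves the statement about clusters. ∎

## Appendix F: Proof of Lemma 6

We give three constructions. The first covers (i). It also covers (ii) when $Z$ has no zero, or when $\sigma$ is nonzero at two consecutive zeros of $Z$. The second covers the rest of (ii), and the third covers (iii).

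We will use an elementary fact. If a $C^1$ function $S$ on a compact interval or on the circle has only simple zeros, then
$$
\max_J|S|\gtrsim|J|\qquad\text{for every subinterval }J. \tag{16}
$$

*Construction 1: Windows transported by the input.* Let $A$ be a component of $\{Z\ne0\}$ such that $\sigma\ne0$ at its endpoints, if it has any. Fix $\theta_*\in A$ and put $\gamma(y)=e^{yZ}(\theta_*)$. Choose $\ell>0$ so that $\gamma$ is injective on every interval of length $\ell$. Set
$$
g_t(\xi)=\gamma\Big(\xi-\int_t^Tu\,ds\Big),\qquad\xi\in[0,\ell].
$$
Itô's formula gives
$$
B=\frac\omega Z-\frac{\sigma^2Z'}{2Z^2},\qquad\Sigma=\frac\sigma Z,\qquad\partial_\xi\Sigma=\sigma'-\frac{\sigma Z'}Z,
$$
all evaluated at $g_t(\xi)$.

The derivative of $\log|Z\circ\gamma|$ is $Z'\circ\gamma$, which is bounded. Hence $|Z|\asymp\zeta:=|Z(g_t(0))|$ on the window. The left-hand side of (11) is therefore $\lesssim\zeta^{-2}$.

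The function $y\mapsto\max_{[y,y+\ell]}|\sigma\circ\gamma|$ is continuous. It is positive because $\sigma$ has finitely many zeros. It is either periodic or has positive limits at $\pm\infty$, so it is bounded away from zero. Thus $m\gtrsim\zeta^{-2}$, and (11) follows.

*Construction 2: Affine windows.* Let $b$ be a zero of $Z$ with $\sigma(b)\neq0$, and suppose that the next zero $a$ in the direction of rotation has $\sigma(a)=0$. The coordinate $x=-h_a$ maps $(b,a]$ onto $[0,\infty)$. Equation (5) holds with $f(0)=-\omega<0$.

Put $p=-\lambda_b/\lambda_a>0$. By (4), $|Z|\asymp x^{-p}$ as $x\to\infty$. From (5) and the identity $G'=\sigma'+\sigma(\lambda_a-Z')/Z$, we obtain
$$
|f(x)|\lesssim(1+x)^{1+2p},\qquad|G'(x)|\lesssim(1+x)^p\qquad(x\ge0).
$$
Since $\sigma(b)\ne0$, there is $R\ge1$ such that $|G(x)|\gtrsim x^{1+p}$ for $x\ge R$.

Let $f_0$ be the composition of $f$ with the projection of $\mathbb R$ onto $[0,R]$. It is bounded and Lipschitz. Solve
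$$
\dot\alpha=\lambda_au\alpha,\qquad\dot\beta=\lambda_au\beta+f_0(\beta),\qquad\alpha(T)=\beta(T)=1
$$
backward on $[0,T]$. Clearly $\alpha>0$. We also have $\beta>0$. Otherwise, $(\beta/\alpha)^{\displaystyle\cdot}=f_0(\beta)/\alpha$ would be negative at the last zero of $\beta$, contradicting $\beta(T)=1$.

Define the window by $x=\beta(t)+\alpha(t)\xi$, $\xi\in[0,1]$. The input cancels, and
$$
B=\frac{f(x)-f_0(\beta)}\alpha,\qquad\Sigma=\frac{G(x)}\alpha,\qquad\partial_\xi\Sigma=G'(x).
$$
Let $r=\alpha+\beta$. If $r\le R$, then $|B|+|\partial_\xi\Sigma|\lesssim1$, and (16) applied to $G$ gives $m\gtrsim1$. If $r>R$, then
$$
m\gtrsim(r/\alpha)^2r^{2p},\qquad|B|\lesssim(r/\alpha)\,r^{2p},\qquad|\partial_\xi\Sigma|^2\lesssim r^{2p}.
$$
Since $r/\alpha\ge1$, condition (11) holds in both cases.

*Construction 3: Möbius windows.* In the coordinate of Lemma 1, equation (1) has the Stratonovich form
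$$
d\varphi=(\lambda_au\sin\varphi+F(\varphi))\,dt+S(\varphi)\circ dW,
$$
where $F,S$ are smooth and $S$ has only simple zeros. Extend $F$ to a real Lipschitz function $\tilde F$ on the closed unit disc. For $\xi\in[0,2\pi]$, solve
$$
\begin{aligned}
\dot z&=\tfrac12\lambda_au\,(z^2-1)+\mathrm i\tilde F(z)z,& z(T)&=0,\\
\partial_tg_t&=\lambda_au\sin g_t+\tilde F(z(t)),& g_T(\xi)&=\xi .
\end{aligned}
$$
The unit circle is invariant for the first equation, so $|z(t)|<1$. Regard $\tilde F(z(t))$ as a given coefficient. Then $z$ and $e^{\mathrm ig_t}$ solve the same Riccati equation. Thus $g_t$ is the boundary map of a disc automorphism sending $0$ to $z(t)$, as in the Möbius reduction of [19]. In particular, at $\varphi=g_t(\xi)$,
$$
\frac1{g_t'(\xi)}=Q(\varphi):=\frac{1-|z|^2}{r(\varphi)^2},\qquad r(\varphi):=|e^{\mathrm i\varphi}-z| .
$$
The coefficients in this window are
$$
\Sigma=QS,\qquad\partial_\xi\Sigma=S'+S\,Q'/Q,\qquad B=Q\,(F-\tilde F(z))+\tfrac12\Sigma\,\partial_\xi\Sigma .
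$$

Write $z=(1-\delta)e^{\mathrm i\varphi_0}$ with $0<\delta\le1$. Then
$$r\ge\delta,\qquad Q\le2\delta/r^2,\qquad |Q'/Q|\le2/r,\qquad |e^{\mathrm i\varphi}-e^{\mathrm i\varphi_0}|\le2r .$$
The Lipschitz bounds on $\tilde F$ and $S$ therefore give
$$
|Q\,(F-\tilde F(z))|\lesssim1,\qquad|\partial_\xi\Sigma|\lesssim1+|S(\varphi_0)|/\delta .
$$
On the arc $|\varphi-\varphi_0|\le\delta$, we have $Q\ge1/(4\delta)$. The window covers this arc, so (16) yields
$$
\sqrt m\ge\frac1{4\delta}\max_{|\varphi-\varphi_0|\le\delta}|S|\gtrsim1+|S(\varphi_0)|/\delta .
$$
These estimates imply (11). ∎
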